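# Variable metric bundle methods: Lower bounds for the implementable poor man's form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case of the bundle algorithm of Lemaréchal and Sagastizábal with its scalar ("poor man's") update and its curve-search, in which rejected trial points are not stored. The tolerances are arbitrary, and the interpolation is any continuous safeguarded rule. The objective is a 1-Lipschitz convex function of $N\ge4$ variables, the initial distance to the minimizer is at most 1, and the initial stepsize is at most $1/(300\varepsilon)$. For a constant $\kappa>0$, we show that reaching an accuracy $\varepsilon\le\kappa/N$ can take $\exp\big((\kappa/(N\varepsilon))^{(N-2)/2}\big)$ descent-steps, although no cut is ever deleted. Reaching a fixed small accuracy can take a number of steps doubly exponential in $N$. With the bounded bundle used in the original experiments, the algorithm can converge to a nonoptimal point of a polyhedral function of four variables.

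*Keywords:* Convex optimization; Bundle method; Curve-search; Worst-case complexity

*AMS Classification:* Primary 65K05; Secondary 90C25; 90C60

## 1. Introduction, notation, main results

We are concerned with the cost of solving

$$\min_{x\in\mathbb R^N} f(x),\tag{1}$$

where $f$ is convex and finite valued, and an oracle returns $f(z)$ and $g(z)\in\partial f(z)$ at any $z$. The *cut* at $z$ is the affine function $f(z)+g(z)^{\mathrm T}(\cdot-z)$. A bundle is a finite set of cuts, and their maximum is the model $\check f$. Given a prox-center $x_n$ and a stepsize $t>0$, put

$$p(t):=\operatorname*{argmin}_x\Big\{\check f(x)+\frac1{2t}|x-x_n|^2\Big\},\qquad G(t):=\frac{x_n-p(t)}t .\tag{2}$$

The nominal decrease and the linearization error are the nonnegative numbers

$$\begin{aligned}\delta(t)&:=f(x_n)-\check f(p(t))-\frac1{2t}|p(t)-x_n|^2,\\ e(t)&:=f(x_n)-f(p(t))+g(p(t))^{\mathrm T}(p(t)-x_n).\end{aligned}\tag{3}$$

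Lemaréchal and Sagastizábal [10] select $t$ by a *curve-search*. With tolerances $0<m_1<m_2<1$ and $m_3>0$, it uses the tests

$$f(p(t))\le f(x_n)-m_1\delta(t),\tag{4}$$

$$g(p(t))^{\mathrm T}(p(t)-x_n)\ge-m_2\delta(t),\tag{5}$$

$$e(t)\le m_3\delta(t).\tag{6}$$

The first trial stepsize comes from a reversal quasi-Newton formula. Their experiments use a scalar metric $\mu_nI$, which gives the following algorithm. Our $t$ is their $t/\mu_n$, and our $T_n$ is their $1/\mu_n$.

**Poor Man's Bundle Algorithm (PMB)**

*Step 0.* Take $x_0$ and $T_0>0$. The bundle consists of the cut at $x_0$, and $n=0$.

*Step 1.* Start a curve-search with $t=T_n$, $t_{\rm L}=0$, $t_{\rm R}=+\infty$.

*Step 2.* Compute $p(t)$ and call the oracle there.

- If (4) and (5) hold, go to Step 4.
- If (4) fails, put $t_{\rm R}=t$. If moreover $t_{\rm L}=0$ and (6) holds, add the cut at $p(t)$ to the bundle and return to Step 1 (*null-step*).
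- If (4) holds and (5) fails, put $t_{\rm L}=t$.

*Step 3.* Choose a new $t\in\,]t_{\rm L},t_{\rm R}[$ and return to Step 2, with the same bundle.

*Step 4 (descent-step).* Put $t_n=t$, $x_{n+1}=p(t)$, $G_n=G(t)$, and add the cut at $x_{n+1}$ to the bundle. Compute

$$T_{n+1}=t_n+\frac{v^{\mathrm T}(x_{n+1}-x_n)}{|v|^2}\tag{7}$$

and return to Step 1 with $n+1$ in place of $n$.

In (7), $v$ is taken from a fixed nonempty sublist of

$$G_n-G_{n-1},\quad G_n-g(x_n),\quad g(x_{n+1})-G_{n-1},\quad g(x_{n+1})-g(x_n),\tag{8}$$

so as to maximize $T_{n+1}$. This covers the two basic choices of [10] and the one used in its experiments. We set $G_{-1}:=g(x_0)$, and the quotient in (7) is 0 when $v=0$.

Two features of [10] are omitted because they play no role in our runs. One is an additional exit from the third branch of Step 2, a branch that we never visit. The other is a stopping test, which requires a small $|G(t)|$; see Remark 5.3.

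The formula in Step 3 is not specified in [10]. We make the following assumption on it.

**(I)** *There is $\beta\in\,]0,\frac12]$ such that, when $t_{\rm L}=0$ and (4) fails, Step 3 replaces $t$ by $\theta t$ with $\theta\in[\beta,1-\beta]$. The factor $\theta$ is a continuous function of the data $t$, $x_n$, $f(x_n)$, $g(x_n)$, $p(t)$, $\check f(p(t))$, $f(p(t))$, $g(p(t))$ of the failed trial.*

Bisection satisfies (I). So does quadratic interpolation followed by projection onto $[\beta t,(1-\beta)t]$.

Call $(f,x_0)$ a *normalized instance* if $f$ is convex and 1-Lipschitz, with a unique minimizer $\bar x$, and $|x_0-\bar x|\le1$. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f(\bar x)+\varepsilon$.

On such instances, the proximal bundle method with a constant stepsize finds an $\varepsilon$-optimal point in $O(\varepsilon^{-3})$ oracle calls, whatever the dimension [9,2]. Suitable stepsizes give $O(\varepsilon^{-2})$ [2,11], which is optimal for large $N$ [15]. Sharper rates are available under additional structure [12,13], and adaptive variants with polynomial bounds are developed in [4,14]. The older practical rules, such as those of [8,16], are known to converge, but Díaz and Grimmer [2, Section 3] point out the lack of efficiency estimates for rules of this kind. For (PMB), [10] proves that each curve-search terminates when $f$ is bounded below, and gives no convergence result. We know of no earlier lower bound for it, apart from those valid for all first-order methods.

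Another benchmark is Kelley's cutting-plane method [7], run on the unit ball around $x_0$. Its iterates $z_k$ satisfy $f(\bar x)\ge f(z_j)-|z_k-z_j|$ for $j<k$. By a volume argument, at most $(1+2/\varepsilon)^N$ of them fail to be $\varepsilon$-optimal. Nemirovski's example [5, §XV.1.1] shows that an exponential dependence on $N$ does occur, and interpolation was included in [10] as a protection against this behaviour.

We show that the protection can cost far more than Kelley's method ever does. Assume (I) and $T_0\le1/(300\varepsilon)$. There are normalized instances on which (PMB) needs more than

$$\exp\Big[\Big(\frac{\kappa}{N\varepsilon}\Big)^{(N-2)/2}\Big]\quad(N\ge4,\ \varepsilon\le\kappa/N),\qquad \exp\big(e^{\kappa N}\big)\quad(N\ge N_0,\ \varepsilon\le\kappa)\tag{9}$$

descent-steps to find an $\varepsilon$-optimal point. Here $\kappa>0$ and $N_0$ depend only on $m_1,m_2,m_3,\beta$. With four variables, the cost is thus already exponential in $1/\varepsilon$. If the size of the bundle is limited by the deletion rule of [10], convergence to the minimum is lost altogether.

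The construction rests on three principles.

*Jamming principle:* The centers are drawn to a nonoptimal kink, as in Wolfe's example for steepest descent [17]; see also [1] for Armijo–Wolfe searches. Each curve-search finds a cut that blocks the way beyond the kink. It discards this cut because of (6), and reduces the stepsize.

*Packing principle:* The directions of approach go around a long closed path on a sphere, so that a direction recurs only after $w$ steps. Packing a sphere is also the idea behind Nemirovski's example.

*Forgetting principle:* During these $w$ steps, the distance to the kink shrinks exponentially in $w$. An exponentially small curvature of $f$ therefore makes the old cuts useless, and so small a curvature can be kept up for exponentially many steps.

Section 2 constructs the closed paths. Section 3 defines the function and a family of candidate trajectories, and Section 4 shows that (PMB) follows one of them. The main theorems are in Section 5.

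## 2. Snakes on a sphere

We first fix some constants, which depend only on $m_1,m_2,m_3,\beta$:

$$\sigma:=\frac{\min\{\beta,m_2,1-m_1\}}{100},\qquad q_+:=\frac\sigma{10},\qquad q_-:=\frac{\beta^P}8,\qquad K_0:=\frac{20}{\sigma^2}+\frac{40m_3}{q_-}.\tag{10}$$

Here $P$ is the smallest positive integer such that $4(1-\beta)^P\le q_+$. It will be the number of rejected trials in each curve-search after the first. Note that $q_-\le q_+\le10^{-3}$.

Let $a$ be the first basis vector of $\mathbb R^{N-1}$. For a sequence $\{u_i\}_{i\in\mathbb Z}$ of unit vectors in $\mathbb R^{N-1}$, write

$$D_{ij}:=1-u_i^{\mathrm T}u_j=\tfrac12|u_i-u_j|^2 .$$

We call the sequence a *$(w,h)$-snake* if it has period $w\ge4$ and satisfies, for all $i,j$,

$$a^{\mathrm T}u_i\ge1-\sigma,\qquad D_{ij}\le\sigma,\tag{11}$$

$$h\le D_{i,i+1}\le(1+\sigma)h,\qquad D_{ij}\ge\tfrac32h\ \text{ if }\ j-i\not\equiv0,\pm1\pmod w.\tag{12}$$

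The notion is a spherical analogue of Kautz's snake-in-the-box codes [6].

**Lemma 2.1.** *Let $d:=N-2\ge2$ and $0<h\le\sigma/20$. A $(w,h)$-snake exists in each of the following cases:*

(i) *$w=2L^d$, where $L\ge2$ is even and $32hdL^2\le\sigma$;*

(ii) *$4\le w\le\exp(d\sigma^2/100)$;*

(iii) *$d=2$, $w\ge4$ and $h=\frac\sigma2\sin^2(\pi/w)$. In this case one can take*

$$u_i=\Big(\sqrt{1-\sigma/4},\ \tfrac{\sqrt\sigma}2\cos\tfrac{2\pi i}w,\ \tfrac{\sqrt\sigma}2\sin\tfrac{2\pi i}w\Big).$$

**Proof.** It suffices to find a $w$-periodic sequence $\{z_i\}$ in $\mathbb R^d$ with

$$|z_i|^2\le\frac\sigma4,\qquad 2h\le|z_i-z_{i+1}|^2\le2h\Big(1+\frac\sigma2\Big),\qquad |z_i-z_j|^2\ge3h\ \text{ if }j-i\not\equiv0,\pm1 .$$

Indeed, put $u_i:=(\sqrt{1-|z_i|^2},z_i)$. On the ball $|z|^2\le\sigma/4$, the gradient of $\sqrt{1-|z|^2}$ has squared norm at most $\sigma/3$. Hence

$$|z_i-z_j|^2\le2D_{ij}\le(1+\sigma/3)|z_i-z_j|^2,$$

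and (11), (12) follow.

(i) The grid $\{1,\dots,L\}^d$ contains an $L\times L^{d-1}$ rectangular grid as a spanning subgraph. Since $L$ is even, it has a Hamiltonian cycle. Multiply this cycle by 2 and insert the midpoints of its edges. The result is a cycle of $2L^d$ distinct points of $\mathbb Z^d$, with unit steps and norms at most $2L\sqrt d$.

The original vertices now have even coordinates, and each midpoint has exactly one odd coordinate. Two points at distance 1 are therefore a midpoint and an end of its edge, so they are consecutive. All other squared distances are at least 2. Multiply by $\sqrt{2h}$ to obtain $\{z_i\}$.

(ii) Put $\gamma:=\sigma/5$, and draw $\omega_1,\dots,\omega_w$ independently and uniformly in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that $|\omega_i^{\mathrm T}\omega_j|>\gamma$ for some $i\neq j$ is at most $w(w-1)e^{-d\gamma^2/2}<1$. Take an outcome with no such pair, extend it periodically, and set

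$$z_i:=\sqrt{h/(1-\gamma)}\,(\omega_i+\omega_{i+1}).$$

Then $|z_i|^2\le5h\le\sigma/4$. Consecutive squared distances lie between $2h$ and $2h(1+\gamma)/(1-\gamma)\le2h(1+\sigma/2)$. The other differences involve four distinct vectors $\omega_i$, so their squared norms are at least $(4-12\gamma)h\ge3h$.

(iii) Here $|z_i-z_j|^2=\sigma\sin^2(\pi(i-j)/w)$. This is $2h$ for consecutive points, and at least $8h\cos^2(\pi/w)\ge4h$ for the other pairs of distinct points. □

## 3. A penalty function and its candidate trajectories

Throughout Sections 3 and 4, we are given numbers

$$K\ge K_0,\qquad h:=\frac1{\sigma K}\le\frac\sigma{20},\qquad 0<t_0\le\frac1{100},\tag{13}$$

a $(w,h)$-snake, and an exponent $\nu\ge0$. Write $x=(y,r)\in\mathbb R^{N-1}\times\mathbb R$ and put

$$c(x):=\max\big\{u_1^{\mathrm T}y,\dots,u_w^{\mathrm T}y,\tfrac12a^{\mathrm T}y\big\}-r .\tag{14}$$

Let $\varphi$ be the continuous function vanishing on $]-\infty,0]$ such that

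$$\varphi'(c)=K\Big(\min\Big\{1,\frac c{ht_0}\Big\}\Big)^{\nu}\quad\text{for }c>0 .\tag{15}$$

It is convex and nondecreasing, and $\varphi(c)=c\varphi'(c)/(1+\nu)$ for $0<c\le ht_0$. Our objective function is

$$F(x):=\max\Big\{r+\varphi(c(x)),\ \tfrac18\|x-\bar x\|_\infty-\tfrac13\Big\},\qquad \bar x:=\big(-\tfrac23a,-\tfrac13\big).\tag{16}$$

The first term is a penalty function for minimizing $r$ on the polyhedral cone $c\le0$. The second only serves to create a sharp minimum.

**Lemma 3.1.** *The function $F$ is convex and $2K$-Lipschitz, and it is polyhedral if $\nu=0$. Its unique minimizer is $\bar x$, with $F(\bar x)=-\frac13$. On the ball $|x|\le\frac18$, only the first term in (16) is active.*

**Proof.** The first term is convex, with Lipschitz constant at most $1+\sqrt2K\le2K$. For $\nu=0$ it equals $r+K\max\{0,c(x)\}$. By (11), $c(\bar x)=0$, so $F(\bar x)=-\frac13$, and the second term shows that $F$ is larger elsewhere. On the ball, the first term is at least $-\frac18$ and the second is less than $\frac18-\frac13$. □

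We treat unlimited and bounded bundles together. Choose an integer $w_0\ge4$, depending only on the constants (10), such that

$$4^{-w}\le\tfrac12\sigma q_-\quad\text{and}\quad q_-^{\,(2^w+1)4^{-w}}\ge\tfrac12\qquad\text{for all }w\ge w_0 .\tag{17}$$

The exponent $\nu$, a horizon $\bar n$ and index sets $J_n$ are specified in one of two ways.

- **Case (U).** Here $w\ge w_0$, $\nu=4^{-w}$, $\bar n=2^w$ and $J_n=\{1,\dots,n\}$.
- **Case (B).** For some integer $k\ge3$, we have $w\ge2k+1$, $\nu=0$, $\bar n=+\infty$ and $J_n=\{j\ge1: n-k+2\le j\le n\}$.

A candidate trajectory is attached to each sequence $q=(q_n)_{n\ge1}$ in the cube $Q:=[q_-,q_+]^{\mathbb N}$. Put $s_0:=t_0$, $b_0:=0$ and, for $n\ge1$,

$$\begin{gathered}s_n:=q_ns_{n-1},\qquad S_n:=\sum_{i\ge n}s_i,\qquad y_n:=\sum_{i\ge n}s_iu_i,\\ r_n:=u_{n-1}^{\mathrm T}y_n-b_{n-1},\qquad c_n:=u_n^{\mathrm T}y_n-r_n,\qquad b_n:=\frac{\nu}{1+\nu}\,c_n .\end{gathered}\tag{18}$$

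The points are $x_n:=(y_n,r_n)$ for $n\ge1$, and $x_0:=(y_1,r_1+t_0)$. From (18), $r_n-r_{n+1}=s_n-c_n+b_n$. Thus, for $n\ge1$,

$$x_n-x_{n+1}=(s_nu_n,\ t_n-s_n),\qquad\text{where }t_n:=2s_n-c_n+b_n .\tag{19}$$

For the moment, $x_n$ and $t_n$ are defined by these formulae and not by the algorithm.

**Lemma 3.2.** *For all $q\in Q$ and $n\ge1$:*

(i) $(1-\sigma)hs_n\le c_n\le(1+3\sigma)hs_n$ *and* $c_{n+1}\le\sigma c_n$;

(ii) $2(1-h)s_n\le t_n\le2s_n$ *and* $S_n\le\frac12(1+\sigma)t_n$;

(iii) $r_n\ge r_n-\frac12a^{\mathrm T}y_n\ge\frac14s_n$ *and* $|x_n|\le2s_n\le t_0$;

(iv) *$F$ is differentiable at $x_0$ and at $x_n$, with $F(x_0)=r_1+t_0$ and $F(x_n)=r_n+\varphi(c_n)$. The corresponding cuts are*

$$\ell_0(x)=r,\qquad \ell_n(x)=r+K_n(u_n^{\mathrm T}y-r-b_n),\qquad K_n:=\varphi'(c_n)\le K ,\tag{20}$$

*and $K_n\ge K/2$ if $1\le n\le\bar n$.*

**Proof.** Put $E_n(j):=\sum_{i\ge n}s_iD_{ij}$, so that

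$$u_j^{\mathrm T}y_n=S_n-E_n(j),\qquad E_n(j)\ge s_nD_{nj}.$$

If $|j-n|\le1$ and $l\ge1$, the triangle inequality and (12) give $D_{n+l,j}\le2h(l+1)^2\le2h\,4^l$. The terms of $E_n(j)$ with $i>n$ then add up to at most $2hs_n\sum_{l\ge1}(4q_+)^l\le\sigma hs_n$. Therefore

$$\begin{gathered}0\le E_n(n)\le\sigma hs_n,\qquad hs_n\le E_n(n\pm1)\le(1+2\sigma)hs_n,\\ E_n(j)\ge\tfrac32hs_n\quad\text{if }j-n\not\equiv0,\pm1\pmod w .\end{gathered}\tag{21}$$

(i) We have $c_n=E_n(n-1)-E_n(n)+b_{n-1}$. The bounds on $c_n$ follow by induction from (21), because (17) gives $0\le b_{n-1}\le2\nu hs_n/q_-\le\sigma hs_n$. They imply $c_{n+1}\le2q_+c_n\le\sigma c_n$.

(ii) Use $0\le c_n-b_n\le2hs_n$ in (19). Then

$$S_n\le\frac{s_n}{1-q_+}\le\frac{t_n}{2(1-h)(1-q_+)}\le\tfrac12(1+\sigma)t_n .$$

(iii) Since $0\le a^{\mathrm T}y_n\le S_n$ and $r_n=S_n-E_n(n)-c_n$, we have $r_n-\frac12a^{\mathrm T}y_n\ge\frac12S_n-2hs_n\ge\frac14s_n$. Also $|y_n|\le S_n$ and $0<r_n\le S_n$, so $|x_n|\le\sqrt2S_n\le2s_n$.

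(iv) All these points lie in the ball of Lemma 3.1. By (21) and (iii), the maximum in (14) at $x_n$ is attained by the vector $u_n$ only. Thus $c(x_n)=c_n\in\,]0,ht_0[$, and the formula for $\ell_n$ follows from $\varphi(c_n)=K_n(c_n-b_n)$. Since $c(x_0)=c_1-t_0<0$, we have $F(x)=r$ near $x_0$. Finally, $c_n/(ht_0)\ge q_-^{\,n+1}$, so (17) gives $K_n\ge K/2$ for $n\le\bar n$ in Case (U). In Case (B), $K_n=K$. □

The model attached to $x_n$ is

$$\check F_n:=\max\{\ell_j: j\in\{0\}\cup J_n\}.$$

The next result expresses the packing and forgetting principles: only two of its cuts matter at $x_{n+1}$.

**Lemma 3.3.** *For $n\ge1$, we have $\ell_0(x_{n+1})=\ell_n(x_{n+1})=r_{n+1}$, and $\ell_j(x_{n+1})<r_{n+1}$ for all $j\in J_n\setminus\{n\}$.*

**Proof.** For $j\in J_n$, the difference $\ell_j(x_{n+1})-r_{n+1}$ has the sign of

$$u_j^{\mathrm T}y_{n+1}-r_{n+1}-b_j=E_{n+1}(n)-E_{n+1}(j)+b_n-b_j .\tag{22}$$

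This vanishes for $j=n$. Let $j<n$, so that $b_n\le b_j/2$.

If $j\ge n+3-w$, then $2\le n+1-j\le w-2$. By (21), $E_{n+1}(j)>E_{n+1}(n)$, so (22) is negative.

If $j\le n+2-w$, we are in Case (U), and $s_{n+1}\le q_+^{\,w-1}s_j$. Since $q_+\le10^{-3}$,

$$E_{n+1}(n)\le2hq_+^{\,w-1}s_j<\tfrac18\,4^{-w}hs_j\le\tfrac12b_j\le b_j-b_n .$$

So (22) is again negative. □

## 4. Behaviour of the curve-search

In this section, $p(t)$, $\delta(t)$ and $e(t)$ refer to the function $F$, the center $x_n$ and the model $\check F_n$. The sequence $q\in Q$ is arbitrary until Theorem 4.5.

### 4.1. The three tests

We begin by locating the trial points. They may involve many old cuts, but a rough description is enough.

**Lemma 4.1.** *Let $1\le n\le\bar n$. Then $p(t_n)=x_{n+1}$. For each $t\ge t_n$, there are $s\in[t/2,2t]$ and $\bar u\in\operatorname{conv}\{u_1,\dots,u_w\}$ such that $p(t)=(y,r)$ satisfies*

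$$y=y_n-s\bar u,\qquad r=r_n-t+s,\qquad \check F_n(p(t))=r\le\bar u^{\mathrm T}y .\tag{23}$$

**Proof.** Let $p=(y,r)$ be the projection of $(y_n,r_n-t)$ onto the polyhedron

$$\{(y,r): u_j^{\mathrm T}y-r\le b_j\ \text{ for all } j\in J_n\}.$$

Then $\check F_n(p)=r$, and $p=(y_n,r_n-t)-\sum_j\lambda_j(u_j,-1)$, with multipliers $\lambda_j\ge0$ vanishing on the inactive constraints. Put $s:=\sum_j\lambda_j$.

The constraint $j=n$ gives $2s\ge t+c_n-b_n\ge t$. We may therefore set $\bar u:=\sum_j\lambda_ju_j/s$. Complementarity gives $\bar u^{\mathrm T}y-r=\sum_j\lambda_jb_j/s\ge0$, whence

$$0\le\bar u^{\mathrm T}y_n-r_n-s|\bar u|^2+t-s\le c_n+t-s .$$

Since $c_n\le t_n\le t$, this yields $s\le2t$.

Now put $\alpha_j:=\lambda_j/(tK_j)$, so that $\sum_j\alpha_j\le4/K<1$. By (20),

$$\frac{x_n-p}t=\Big(1-\sum_j\alpha_j\Big)\nabla\ell_0+\sum_j\alpha_j\nabla\ell_j\in\partial\check F_n(p).$$

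Hence $p=p(t)$. For $t=t_n$, (19) and Lemma 3.3 show that $x_{n+1}$ is the projection, with the single nonzero multiplier $\lambda_n=s_n$. □

A stepsize that exceeds $t_n$ by the safeguard factor yields neither a descent-step nor a null-step.

**Lemma 4.2.** *Let $1\le n\le\bar n$ and $t_n/(1-\beta)\le t\le2t_{n-1}$. Then $c(p(t))>0$, and $F$ is differentiable at $p(t)$ with*

$$\nabla F(p(t))=(0,1)+\varphi'(c(p(t)))\,(\tfrac12a,-1).\tag{24}$$

*Moreover $F(p(t))>F(x_n)$, and both (4) and (6) fail.*

**Proof.** Use the notation of (23). Since $t\le2t_0$, we have $|p(t)|\le|x_n|+3t\le7t_0<\frac18$, so only the first term in (16) is active.

By Lemma 3.2(ii) and $s\ge t/2$, we have $S_n\le(1+\sigma)(1-\beta)s$. For $u,u'$ in the convex hull of the snake, (11) gives

$$\tfrac12-\sigma\le(u-\tfrac12a)^{\mathrm T}u'\le\tfrac12(1+\sigma).$$

Every such $u$ therefore satisfies

$$(\tfrac12a-u)^{\mathrm T}y\ \ge\ (\tfrac12-\sigma)s-\tfrac12(1+\sigma)S_n\ \ge\ \tfrac12(\beta-5\sigma)s\ \ge\ \tfrac18\beta t .$$

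Taking $u=u_i$ shows that only the last term in (14) is active at $p(t)$. Taking $u=\bar u$ and using (23) shows that $c:=c(p(t))\ge\beta t/8$. This proves (24).

On the other hand, $c_n\le2ht\le\beta t/16$. By convexity of $\varphi$, and because $K>16/\beta$,

$$F(p(t))-F(x_n)=s-t+\varphi(c)-\varphi(c_n)\ge-\frac t2+\frac K2\cdot\frac{\beta t}{16}>0 .$$

So (4) fails.

From (24), the linearization error is

$$e(t)=\varphi(c_n)+\big[c\varphi'(c)-\varphi(c)\big]+\varphi'(c)\big(r_n-\tfrac12a^{\mathrm T}y_n\big).$$

The first two terms are nonnegative, and $\varphi'(c)\ge K_n\ge K/2$. Lemma 3.2(iii) then gives $e(t)\ge Ks_n/8$. Finally, $t\le4s_{n-1}\le4s_n/q_-$, so

$$\delta(t)\le F(x_n)-r\le Kc_n+t\le\frac{2s_n}\sigma+\frac{4s_n}{q_-}\le\frac{5s_n}{q_-}.$$

Since $K>40m_3/q_-$, (6) fails. □

By contrast, the stepsize $t_n$ itself is accepted.

**Lemma 4.3.** *For $0\le n\le\bar n$, we have $p(t_n)=x_{n+1}$, and (4), (5) hold at $t=t_n$.*

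**Proof.** For $n=0$ the model is $\ell_0$, so $p(t_0)=x_1$ and $\delta(t_0)=t_0/2$. Since $\varphi(c_1)\le2s_1/\sigma\le t_0/5$, we have $F(x_1)-F(x_0)\le-\frac45t_0$, which gives (4). The left-hand side of (5) is $(K_1-1)t_0>0$.

Let $n\ge1$, and put $\rho:=t_n-s_n\in[s_n/2,s_n]$. The decrease predicted by the model is

$$\Delta:=F(x_n)-\check F_n(x_{n+1})=\varphi(c_n)+\rho .$$

By (19), $|x_{n+1}-x_n|^2/(2t_n)=(s_n^2+\rho^2)/(2(s_n+\rho))\le s_n/2\le\rho$. Hence

$$\Delta\ \ge\ \delta(t_n)\ \ge\ \varphi(c_n)=\frac{K_nc_n}{1+\nu}\ \ge\ \frac{Khs_n}4=\frac{s_n}{4\sigma}.$$

By Lemma 3.2(i) and convexity, $\varphi(c_{n+1})\le\sigma\varphi(c_n)\le\sigma\Delta$. Thus

$$F(x_{n+1})=F(x_n)-\Delta+\varphi(c_{n+1})\le F(x_n)-(1-\sigma)\Delta,$$

and (4) holds because $1-\sigma\ge m_1$. For (5), combine (19), (20) and Lemma 3.2(i):

$$\nabla F(x_{n+1})^{\mathrm T}(x_{n+1}-x_n)=-\rho+K_{n+1}(s_nD_{n,n+1}-c_n+b_n)\ge-s_n-3\sigma Khs_n=-4s_n .$$

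Since $m_2\delta(t_n)\ge25s_n$, (5) holds. □

### 4.2. The quasi-Newton update

Put $G_n:=(x_n-x_{n+1})/t_n$ and $g(x_n):=\nabla F(x_n)$, and define $T_{n+1}$ by (7), (8). We check that this update cannot undo $P$ interpolations.

**Lemma 4.4.** *For $0\le n<\bar n$, $T_{n+1}$ is a continuous function of $q\in Q$ in the product topology, and $\frac14t_n\le T_{n+1}\le2t_n$.*

**Proof.** For $n\ge1$, we have $G_n=(\gamma_nu_n,1-\gamma_n)$ with $\gamma_n:=s_n/t_n\in[\frac12,\frac12+h]$. Also $G_{-1}=G_0=g(x_0)=(0,1)$. In particular, $|G_n|\le1$ for all $n$.

A nonzero $v$ from (8) gives the ratio

$$R:=T_{n+1}/t_n=1-v^{\mathrm T}G_n/|v|^2 ,$$

which lies in $[\frac12,\frac32]$ whenever $|v|\ge2$. There are five cases.

- If $v$ is the difference between some $g(x_j)$, $j\ge1$, and a vector of norm at most 1, then $|v|\ge K/2-1\ge2$.
- If $v=g(x_{n+1})-g(x_n)$ with $n\ge1$, then $|v|^2\ge|K_{n+1}u_{n+1}-K_nu_n|^2\ge2K_nK_{n+1}h\ge K^2h/2\ge4$.
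- If $n=0$ and $v$ is one of the first two vectors in (8), then $v=0$ for every $q$, and $R=1$.
- If $n=1$ and $v=G_1-G_0=\gamma_1(u_1,-1)$, then $R=1/(2\gamma_1)\in[\frac12,1]$.
- If $n\ge2$ and $v=G_n-G_{n-1}$, then $R=\frac12+(|G_{n-1}|^2-|G_n|^2)/(2|v|^2)$. Here $|G_j|^2=\frac12+2(\gamma_j-\frac12)^2\in[\frac12,\frac12+2h^2]$ for $j=n-1,n$, and $|v|^2\ge2\gamma_n\gamma_{n-1}h\ge h/2$. So $|R-\frac12|\le2h$.

This proves the bounds. The series in (18) converge uniformly on $Q$, so all the quantities in (18)–(20) are continuous in $q$. Each vector in (8) vanishes either everywhere or nowhere on $Q$. Hence $T_{n+1}$ is a maximum of finitely many continuous functions. □

### 4.3. From candidate to actual trajectories

It remains to make the interpolations end exactly at $t_n$. We use the Schauder–Tychonoff theorem [3, V.10.5]: a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

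**Theorem 4.5.** *Assume (I). There is $q\in Q$ with the following property. Apply (PMB) to $F$, starting from $x_0$ with $T_0=t_0$. In Case (B), retain at iteration $n$ only the cuts at the centers with indices in $\{0\}\cup J_n$. Then, for $0\le n\le\bar n$, the first curve-search at $x_n$ ends with a descent-step to $x_{n+1}$. At each point where the oracle is called during these iterations, $F$ is positive and differentiable.*

**Proof.** Let $q\in Q$ and $1\le n\le\bar n$. For $0<t\le2t_{n-1}$, put $t':=\max\{t,t_n/(1-\beta)\}$. Since $t_n/(1-\beta)\le4s_n\le2t_{n-1}$, Lemma 4.2 applies to $t'$. Let $\theta_n(q,t)\in[\beta,1-\beta]$ be the factor that the interpolation rule assigns to the failed trial $t'$.

This factor is continuous in $(q,t)$. Indeed, $p(t')$ is the unique solution of (2), whose data depend continuously on $(q,t)$. The gradient (24) is continuous because $c(p(t'))>0$, and the rule is continuous by (I).

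Define

$$t_n^{(0)}:=T_n,\qquad t_n^{(i+1)}:=\theta_n(q,t_n^{(i)})\,t_n^{(i)},\qquad \Phi_n(q):=q_n\,\frac{t_n^{(P)}}{t_n}.$$

By Lemma 4.4, these functions of $q$ are well defined and continuous. We have $s_j\le t_j\le2s_j$ for all $j\ge0$, so

$$\Phi_n(q)=\frac{s_n}{t_n}\cdot\frac{t_{n-1}}{s_{n-1}}\cdot\frac{T_n}{t_{n-1}}\cdot\frac{t_n^{(P)}}{T_n}\in\Big[\frac{\beta^P}8,\ 4(1-\beta)^P\Big]\subset[q_-,q_+].$$

Put $\Phi_n:=q_+$ for $n>\bar n$. Then $\Phi$ is a continuous map of the compact convex set $Q\subset\mathbb R^{\mathbb N}$ into itself. Let $q$ be a fixed point. For $1\le n\le\bar n$ it satisfies $t_n^{(P)}=t_n$, and consequently

$$t_n/(1-\beta)\le t_n^{(i)}\le2t_{n-1}\qquad\text{for }0\le i<P .$$

In particular, $t'=t$ at each of these stepsizes.

We now follow the algorithm. At $n=0$, its first trial is accepted by Lemma 4.3. Suppose that it reaches $x_n$, $1\le n\le\bar n$, with the model $\check F_n$ and the trial stepsize $T_n$. By Lemma 4.2, the stepsizes $t_n^{(0)},\dots,t_n^{(P-1)}$ successively fail (4) and (6). So $t_{\rm L}$ remains 0, and each of them is interpolated into the next. Then $t_n^{(P)}=t_n$ is tried, and Lemma 4.3 gives a descent-step to $x_{n+1}$. This completes the induction.

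The last assertion follows from Lemmas 3.2 and 4.2. □

## 5. Lower bounds for the implementable form

To normalize, set

$$f:=\frac F{2K},\qquad \varepsilon:=\frac1{6K},\qquad T_0:=2Kt_0 .\tag{25}$$

Multiplying all stepsizes by $2K$ turns a run on $F$ into a run on $f$, since the points (2), the tests (4)–(6) and the update (7) are preserved. A rule satisfying (I) for $f$ corresponds to a rule satisfying (I) for $F$, with the same $\beta$.

Since $|x_0-\bar x|\le2t_0+\sqrt5/3<1$, the instance $(f,x_0)$ is normalized. By Lemma 3.1, a point where $F>0$ is not $\varepsilon$-optimal for $f$. The conditions (13) become

$$\varepsilon\le\frac1{6K_0},\qquad h=\frac{6\varepsilon}\sigma,\qquad 0<T_0\le\frac1{300\,\varepsilon}.\tag{26}$$

### 5.1. Unlimited bundle

**Theorem 5.1.** *There are $\kappa>0$ and $N_0$, depending only on $m_1,m_2,m_3,\beta$, with the following property. Let $N\ge4$, $0<\varepsilon\le\kappa$ and $0<T_0\le1/(300\varepsilon)$. Consider (PMB) with any nonempty sublist of (8), any interpolation rule satisfying (I), and no deletion of cuts. In each of the cases below, there is a normalized instance in $\mathbb R^N$ on which (PMB) makes more than $\mathcal N$ descent-steps without calling the oracle at an $\varepsilon$-optimal point:*

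(i) $\varepsilon\le\kappa/N$ *and* $\mathcal N=\exp\big[(\kappa/(N\varepsilon))^{(N-2)/2}\big]$;

(ii) $N\ge N_0$ *and* $\mathcal N=\exp(e^{\kappa N})$.

**Proof.** Take

$$\kappa:=\min\Big\{\frac1{6K_0},\ \frac{\sigma^2}{3072\,w_0^2}\Big\},$$

and define $K$, $t_0$, $h$ by (25), (26). By Theorem 4.5 in Case (U), any $(w,h)$-snake with $w\ge w_0$ gives a normalized instance with $2^w+1$ descent-steps and no oracle call at an $\varepsilon$-optimal point. Put $d:=N-2$.

(i) Let $\Lambda:=\sqrt{\kappa/(N\varepsilon)}\ge1$ and $L:=2\lceil w_0\Lambda\rceil\le4w_0\Lambda$. Then

$$32hdL^2\le\frac{192\,\varepsilon N}\sigma\cdot\frac{16w_0^2\kappa}{N\varepsilon}\le\sigma .$$

Lemma 2.1(i) provides a snake with $w=2L^d\ge\max\{w_0,2\Lambda^d\}$. Hence $2^w\ge\exp(\Lambda^d)$.

(ii) Let $w:=\lfloor\exp(d\sigma^2/100)\rfloor$. Since $\kappa\le\sigma^2/200$, we have $w\ge\max\{w_0,2e^{\kappa N}\}$ for all large $N$. Lemma 2.1(ii) provides the snake, and $2^w\ge\exp(e^{\kappa N})$. □

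### 5.2. Bounded bundle

The experiments of [10] limit the bundle to $k=500$ cuts by the following rule.

**(D)** *When a cut is to be added to a bundle that already has $k$ elements, consider the cuts that are inactive in the model at the last trial point, and remove the one with the largest linearization error.*

The error of a cut may be the value (3) recorded at its creation. It may also be recomputed at the old or at the new center. Our result holds for each of these three readings.

**Theorem 5.2.** *Let $k\ge3$ and $T_0>0$. Consider (PMB) with any nonempty sublist of (8), any interpolation rule satisfying (I), and the deletion rule (D). There is a normalized instance in $\mathbb R^4$, with $f$ polyhedral, on which every curve-search ends with a descent-step and the centers converge to a point $x_\infty$ such that*

$$f(x_\infty)-\min f\ \ge\ \frac{\kappa'}{k^2+T_0}.$$

*Here $\kappa'>0$ depends only on $m_1,m_2,m_3,\beta$.*

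**Proof.** Let $w:=\lceil w_1\sqrt{k^2+T_0}\,\rceil$, where $w_1:=\max\{3,\pi\sigma\sqrt{K_0}\}$. Then $w\ge2k+1$. Put $h:=\frac\sigma2\sin^2(\pi/w)$ and

$$K:=\frac1{\sigma h}\ge\frac{2w^2}{\pi^2\sigma^2}\ge K_0,\qquad t_0:=\frac{T_0}{2K}\le\frac1{100}.$$

Take the snake of Lemma 2.1(iii), and the sequence $q$ given by Theorem 4.5 in Case (B).

We must check that (D) produces the index sets $J_n$. Suppose that the bundle is $\{\ell_j: j\in\{0\}\cup J_n\}$ at the end of iteration $n$, and that it has $k$ elements. By Lemma 3.3, the inactive cuts are exactly those with $j\in J_n\setminus\{n\}$, and there is at least one. It suffices to show that their errors decrease strictly with $j$, for then the oldest of them is removed.

First let the errors be computed at $x_i$, with $i\in\{n,n+1\}$. Since $\nu=0$,

$$F(x_i)-\ell_j(x_i)=K(u_i-u_j)^{\mathrm T}y_i .$$

With $\alpha:=2\pi/w$, we can write $u_j^{\mathrm T}y_i=A+B\cos(\vartheta-j\alpha)$, where $A$, $B\ge0$ and $\vartheta$ do not depend on $j$. By (21), the maximum over $j$ is attained only for $j\equiv i$. So $B>0$, and we may take $|\vartheta-i\alpha|<\alpha/2$. For the indices in question, $1\le i-j\le k-1$, hence $\vartheta-j\alpha\in\,]0,\pi[$. The error therefore decreases strictly with $j$.

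Now let the errors be those recorded at creation. For $j\ge2$, (21) gives

$$F(x_{j-1})-\ell_j(x_{j-1})=K\big(E_{j-1}(j)-E_{j-1}(j-1)\big)\in\big[(1-\sigma)Khs_{j-1},\ (1+2\sigma)Khs_{j-1}\big].$$

For $j=1$ the error is $K(t_0-c_1)\ge Kt_0/2$. These numbers also decrease strictly with $j$.

Theorem 4.5 thus describes the whole run, and $x_n\to x_\infty=0$ by Lemma 3.2(iii). Since $F(0)=0$ and $\sin(\pi/w)\ge2/w$, the function $f$ of (25) satisfies

$$f(0)-\min f=\frac1{6K}=\frac{\sigma^2}{12}\sin^2\frac\pi w\ge\frac{\sigma^2}{3w^2}\ge\frac{\sigma^2}{12\,w_1^2\,(k^2+T_0)}.\qquad\square$$

In this run, the bundle always retains the newest cut and all the active ones. With a constant stepsize, that much memory is enough for the $O(\varepsilon^{-3})$ estimate [2, Theorem 2.1]. The failure is therefore due to the control of the stepsize.

**Remark 5.3.** The examples do not depend on a choice of subgradient, since $f$ is differentiable wherever the oracle is called. The stopping test of [10] does not interfere either. By (23) and (11), $|G(t)|\ge(1-\sigma)/2>\frac13$ at every trial on $F$, that is, $|G(t)|>\varepsilon$ in the scaling (25).

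The quasi-Newton formula enters the proofs only through Lemma 4.4. Both theorems therefore remain true for any update that satisfies the conclusion of that lemma, for instance $T_{n+1}=t_n$ or $T_{n+1}=2t_n$. □

## 6. Conclusion

Under a continuous safeguarded interpolation, the finite termination of the curve-search proved in [10] cannot be upgraded to a polynomial efficiency estimate for the poor man's algorithm, in any dimension $N\ge4$. With an unlimited bundle, its worst case for small $\varepsilon$ exceeds that of Kelley's method, and that of evaluating $f$ on an $\varepsilon$-net of the unit ball. With the deletion rule (D), no general convergence theorem holds, whatever the capacity $k\ge3$. In both examples the cause is the relative test (6), which keeps rejecting a cut whose linearization error is very small in absolute terms.

These are worst-case statements in exact arithmetic. The constants are small and the starting points are special, so there is no conflict with the good numerical behaviour reported in [10]. We have not proved an upper bound matching (9), and the dimensions $N\le3$ are not covered. The proofs also use the fact that the metric is scalar and that rejected trial points are not stored. Storing them defeats our example, and it would be useful to know whether this change alone yields a polynomial bound.
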